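# Least squares selects its own number of communities in sparse multi-layer network data

Claude

*Autonomous unpublished manuscript*

## Summary

We study the least squares estimator of memberships in a multi-layer stochastic block model when it may be given more labels than there are communities. In sparse networks the estimator corrects the excess by itself. With no penalty or constraint, it recovers the true communities and spends the spare labels on tiny sets of nodes, even when their number grows polynomially. This property can be lost when the network becomes denser. The tiny sets also compete with the true communities for labels, and this competition determines the consistency threshold when the number of communities is known. We show that the estimator's square-root gain in the number of layers cannot be improved. We obtain the threshold with its exact constant for two communities, and for any fixed number of communities when the number of layers is subpolynomial.

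*Some key words:* Community detection; Number of communities; Overfitting; Sharp threshold; Sparse network.

## 1. Introduction

Multi-layer network data record $m$ kinds of links among the same $n$ nodes. In a multi-layer stochastic block model the nodes form $K$ communities shared by all layers, while the connection probabilities, of order at most $\rho$, vary freely from layer to layer. Lei et al. (2020) estimated the communities by least squares and proved consistency when $n\rho m^{1/2}/(\log n)^{3/2}\to\infty$. Their theory takes $K$ as known, whereas in their data example it is chosen by eye. What does the estimator do if it is given too many labels? Splitting a class never increases the residual sum of squares, so one expects it to cut the true communities into pieces. We show that it does not, in the sparse setting for which it was designed.

Later work has concentrated on the density required when $K$ is known. Lei & Lin (2023) gave a spectral method that works when $n\rho m^{1/2}/(\log n)^{1/2}\to\infty$. For a two-community model, Lei et al. (2024) showed that an exhaustive search tailored to the model needs only $mn\rho\to\infty$, and gave evidence that efficient algorithms are limited to the square-root gain. Least squares is itself an exhaustive search, so their results do not locate its threshold. Recent sharp bounds for sparse tensors (Lucca & Pesenti, 2026; Zhou & Zhu, 2026) remove the kind of logarithmic loss present in the argument of Lei et al. (2020). Inserted in that argument, such bounds give only sufficient conditions, with $K$ known.

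The number of communities is usually selected by a separate device, such as a penalty (Wang & Bickel, 2017) or cross-validation (Chen & Lei, 2018). For multi-layer data, Arts (2025) proved consistency of a penalized estimator when every layer has degree of order at least $\log n$. In graphon estimation, tiny fitted classes are a recognized obstacle, avoided by bounding the class sizes from below or the fitted values from above (Klopp et al., 2017; Borgs et al., 2021). The nearest analogue of our finding may be the emptying of extra components in overfitted Bayesian mixtures (Rousseau & Mengersen, 2011), although that effect comes from the prior.

Our main contribution is to show that tiny classes act as a penalty on large ones. As a result, least squares with any fixed number of spare labels recovers both $K$ and the memberships when $n\rho\to0$, down to densities that are no larger than those required in Lei & Lin (2023) with $K$ known. Evaluating the penalty also gives sharp thresholds for the correctly specified estimator. These are informative even for one layer: with three communities, least squares fails until the average degree reaches the order $(\log n/\log\log n)^{1/2}$.

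## 2. Block models fitted with an arbitrary number of labels

Let $g\in\{1,\ldots,K\}^n$ be the membership vector, with communities $\mathcal C_1,\ldots,\mathcal C_K$. We observe independent Bernoulli variables $Y_{iuv}=Y_{ivu}$ with means $P_{iuv}=B_{ig_ug_v}$, for $1\le i\le m$ and $u<v$. Put $W=Y-P$. Diagonal entries are zero, and norms and inner products of such tensors are taken over $i$ and $u<v$.

A *block* $(S,T)$ is given by two node sets that are disjoint or equal. It consists of the unordered pairs of distinct nodes with one end in each set. We ignore empty blocks, so the number of pairs satisfies $N(S,T)\ge|S||T|/4$. For a tensor $X$, let $X_i(S,T)$ be the sum of layer $i$ over the block, and put
$$\phi(S,T;X)=\frac{\|X(S,T)\|^2}{N(S,T)},\qquad X(S,T)=\{X_i(S,T)\}_{i=1}^m .$$

The *classes* of a labelling $h\in\{1,\ldots,L\}^n$ are its nonempty level sets. Let $f(h;X)$ be the sum of $\phi(S,T;X)$ over the blocks formed by these classes. The estimator of Lei et al. (2020), with unit weights and $L$ labels, is
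$$\hat g\in\arg\max_{h\in\{1,\ldots,L\}^n}f(h;Y).$$

Let $P_h$ be the orthogonal projection of $P$ obtained by averaging each layer over each block of $h$. Define
$$R(h)=\|P-P_h\|^2,\qquad R_k=\min\{R(h):h\text{ has at most }k\text{ classes}\}.$$
For $L\ge K$, the error $\ell(h)$ is the proportion of nodes with $h_u\ne\psi(g_u)$, minimized over injective maps $\psi$. Splitting a community therefore counts as an error.

For example, a label spent on two linked nodes adds a block with $\phi\ge1$, however sparse the network is. Two labels spent on a node and its neighbours in one layer add a block with $\phi$ at least the degree of that node. Cutting a true community in half earns only $O(n\rho)$. When $n\rho$ is small, tiny classes are thus the better use of a spare label.

## 3. The least squares fit and its implicit penalty

We work in the balanced case of Lei et al. (2020). The following assumptions hold throughout, for positive constants $\pi_0,\delta_0,c_0$.

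*Assumption 1.* We have $B=\rho B^0$, where $\rho\le1/2$ and the largest entry of $B^0$ is 1.

*Assumption 2.* The number $K\ge2$ is fixed, $|\mathcal C_k|\ge\pi_0n$, and $\|B^0_{\cdot k\cdot}-B^0_{\cdot l\cdot}\|^2\ge\delta_0m$ for $k\ne l$.

*Assumption 3.* We have $m\le c_0n$ and $mn\rho\to\infty$.

If $mn\rho$ stays bounded, a positive fraction of the nodes has no edge at all. Write
$$d=n\rho,\qquad D=md^2,\qquad \tau=\frac{\log n}{\log\{e+(\log n)/d\}},\qquad M=\max_{u<v}\sum_{i=1}^mY_{iuv}.$$
Here $d$ is the degree scale of a layer and $D$ is the signal scale, with $\|P\|^2\le D/2$. We have $d=o(D)$, $m\rho\le c_0d$ and, for large $n$, $1/2\le\tau\le\log n$.

Positive constants $c,C$ may change between occurrences. They depend only on $K,\pi_0,\delta_0,c_0$, and on $L$ when $L$ is fixed. "With high probability" means with probability tending to one, and statements about $\hat g$ hold for all maximizers.

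The analysis rests on three lemmas. All proofs are in the Supplementary Material. The first lemma, a variant of Lemma 3 of Lei et al. (2020), measures the cost of mixing communities. If $U$ is a union of classes of $h$, let $w(h,U)$ count the nodes of $U$ outside the most represented community of their class, with ties broken arbitrarily.

**Lemma 1.** *Let $U$ be a union of at most $K+1$ classes of $h$ that contains at least half of each community. For large $n$, the pairs inside $U$ contribute at least $cD\,w(h,U)/n$ to $R(h)$. In particular, $R_k\ge cD$ for $k<K$.*

The second lemma shows that a block with one large side can fit very little noise.

**Lemma 2.** *With high probability, all blocks satisfy*
$$\phi(S,T;W)\le C\min\left\{\tau+d,\ \frac{nd+(\log n)^3}{\max(|S|,|T|)}\right\}.$$

The first bound is of the kind supplied by the tensor inequalities cited in Section 1. The second has no dependence on $\tau$, and it drives the selection of $K$.

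The third lemma evaluates what tiny classes can earn. Put $\eta=(md)^{-1/2}+n^{-1/4}$, so that $\eta\to0$, and call a set *small* if it has at most $\eta n$ nodes. Let $\Gamma_r$ be the largest sum of $\phi(S,T;Y)$ over the blocks formed by at most $r$ disjoint small sets, with $\Gamma_0=0$.

**Lemma 3.** *Fix $r\ge0$.*

*(a) With high probability, $\Gamma_{r+1}\ge\Gamma_r+1$.*

*(b) If $D\asymp1$, then $\Gamma_1=M+o_P(1)$. In this case, with high probability, $M=2$ if $m\ll n^{2/3}$ and $M=3$ if $n^{2/3}\ll m\ll n$.*

*(c) If $D=O(\tau)$, then $\Gamma_2\ge\tau/4$ with high probability. If also $m=n^{o(1)}$, then $\Gamma_r=\{\lfloor r/2\rfloor+o_P(1)\}\tau$.*

We can now answer the question posed in Section 1.

**Theorem 1 (Main theorem).** *There are constants $c,C$, not depending on $L$, with the following property. Suppose that $L=L_n\ge K$ and*
$$C(L\tau/m)^{1/2}\le d\le c/L^2. \tag{1}$$
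*Then, with high probability, exactly $K$ classes of $\hat g$ have more than $nd^{1/2}$ nodes, and*
$$\ell(\hat g)\le CL^2d .$$
*If $L=K$, the upper restriction in (1) can be dropped, and $\ell(\hat g)\le C/(md)$ with high probability.*

When $L^2d\to0$, the quantity $d$ in the cutoff may be replaced by the observed average degree per layer, which has the same order. A single unpenalized fit then estimates both $K$ and $g$. If $m$ is a power of $n$, any $L=o(m^{1/5})$ is allowed at suitable densities. Neither restriction in (1) can be removed in general.

**Theorem 2.** *(a) If $L\ge2$ is fixed and $D\le1$, then with high probability one class of $\hat g$ contains all but $o(n)$ nodes.*

*(b) Let $L=K+1$, $d\to\infty$ and $(\log n)^2\le m\le n^{1-a}$ for some fixed $a>0$. Then $\ell(\hat g)\ge c$ with high probability.*

Consistency is therefore not monotone in the density. With one spare label and $m=n^b$, $0<b<1$, the estimator fails for $d\le m^{-1/2}$, succeeds for $m^{-1/2}\ll d\ll1$, and fails again for $d\gg1$.

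The next result describes the competition between large and small classes. Let $\hat k$ be the number of classes of $\hat g$ that are not small.

**Theorem 3.** *For fixed $L$, with high probability, $R(\hat g)=R_{\hat k}+o(1+D)$ and*
$$R_{\hat k}-\Gamma_{L-\hat k}\le\min_{1\le k\le L}(R_k-\Gamma_{L-k})+o(1+D).$$

Thus $\hat g$ is nearly a best $\hat k$-class approximation to $P$, and $\hat k$ is chosen as if by the increasing penalty $k\mapsto-\Gamma_{L-k}$. Together with Lemma 3, this gives the threshold when $K$ is known.

**Theorem 4.** *Let $L=K$. Say that $\hat g$ succeeds if $\ell(\hat g)\le C/(md)$, and that it collapses if $\hat k<K$, which implies $\ell(\hat g)\ge\pi_0-\eta$. The following statements hold with high probability.*

*(a) Let $K=2$ and fix $\varepsilon>0$. Then $\hat g$ succeeds if $R_1\ge M+\varepsilon$ and collapses if $R_1\le M-\varepsilon$.*

*(b) Let $K\ge3$. Then $\hat g$ succeeds if $D\ge C\tau$ and collapses if $D\le\tau/4$.*

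*(c) Let $K\ge3$ and $m=n^{o(1)}$, and put $\Theta=\min_{1\le j<K/2}R_{K-2j}/j$. Then $\hat g$ succeeds if $\liminf\Theta/\tau>1$ and collapses if $\limsup\Theta/\tau<1$.*

When $D\asymp\tau$, the definition of $\tau$ gives $\tau\sim2\log n/\log(m\log n)$. The critical degree therefore has order
$$m^{-1/2}\quad(K=2),\qquad\left\{\frac{\log n}{m\log(m\log n)}\right\}^{1/2}\quad(K\ge3).$$
Just above the threshold the error is already $O\{(mD)^{-1/2}\}$, so there is no intermediate range of constant-factor width in parts (a) and (c).

We close the section with the concentration result behind the second bound in Lemma 2. It differs from a spectral norm bound in that one test vector is bounded coordinatewise.

**Theorem 5.** *Let $Z$ be the supremum of $\sum_i\sum_{u\ne v}W_{iuv}z_iy_ux_v$ over $\|z\|_2\le1$, $\|y\|_2\le1$ and $\|x\|_\infty\le1$. With high probability, $Z^2\le C\{nd+(\log n)^3\}$.*

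*Remark 1.* Small classes are the sole cause of the square-root limit. Take $L=K$, require every class to have at least $\pi_0n$ nodes, and suppose that $nd\ge(\log n)^3$. Lemmas 1 and 2 and inequality (S.3) below then give error $O\{1/(mn\rho)\}$ with no condition on $D$. A size constraint of this kind also removes the mechanism by which the estimator selects $K$.

## 4. Examples

### 4·1. Two communities with layers of unknown sign

Lei et al. (2024) consider two equal communities. The within-community and between-community probabilities are $3p/2$ and $p/2$ in half of the layers, and are reversed in the others. Here $R_1\sim mn^2p^2/8$. By Theorem 4(a) and Lemma 3(b), the sharp threshold for least squares is
$$np\,m^{1/2}=4\quad(1\ll m\ll n^{2/3}),\qquad np\,m^{1/2}=24^{1/2}\quad(n^{2/3}\ll m\ll n).$$
This has the order of the conjectured computational threshold, although the estimator is allowed unlimited computation.

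### 4·2. Three communities

Take one layer and three equal communities, with within-community and between-community probabilities $a/n$ and $b/n$, where $a/b\ne1$ is fixed. Then $R_1\sim(a-b)^2/9$, and the sharp threshold is
$$(a-b)^2=18\log n/\log\log n .$$
By comparison, likelihood maximization is weakly consistent whenever the degree diverges (Zhao et al., 2012), and so is least squares with two communities.

In example (1) of Lei et al. (2020), layer $i$ has $B_{ikl}=0.2\{1+1(k=i)+1(l=i)\}$ for $i=1,2,3$. Take equal communities, multiply these probabilities by $r$, and repeat each layer $m/3$ times, with $m=n^{o(1)}$. Then $R_1\sim2mn^2r^2/225$, and the sharp threshold is
$$nr=15\left\{\frac{\log n}{m\log(m\log n)}\right\}^{1/2}.$$

## 5. Discussion

Our results concern the global optimum. A local search started from large classes may never find the tiny ones, and may then show neither the collapse nor the automatic selection of $K$.

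Two constants remain undetermined. For $K\ge3$ and polynomially many layers, Theorem 3 expresses the threshold through $\Gamma_r$, but we have evaluated only its order. We have also not located the degree, of constant order, at which a single spare label begins to split a community.

# Supplementary Material

We first prove Lemma 1 and Theorems 1–4, then Lemma 3, and finally the concentration bounds, which depend on none of the other results. We often use the fact that a sum $X$ of independent Bernoulli variables with mean at most $\mu$ satisfies $\mathrm{pr}(X\ge b)\le(e\mu/b)^b$.

## Proofs of Lemma 1 and the main theorems

*Proof of Lemma 1.* For each community $l$, choose a class $b(l)$ in $U$ containing at least $\pi_0n/(2K+2)$ of its nodes. Let $\theta_{ab}\in\mathbb R^m$ be the value of $P_h$ on the block of classes $a,b$. For a node $u\in U$ in class $a$,
$$\sum_{v\in U\setminus\{u\}}\|P_{\cdot uv}-\theta_{ah_v}\|^2\ge cn\sum_{l=1}^K\|B_{\cdot g_ul}-\theta_{ab(l)}\|^2 .$$
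The arrays $B_{\cdot k\cdot}$ are at mutual distance at least $\rho(\delta_0m)^{1/2}$. At most one of them is closer than half this distance to $(\theta_{ab(l)})_l$. Hence the right side is at least $cnm\rho^2=cD/n$ for at least $w(h,U)$ nodes. Summing over $u$ counts each pair twice and proves the first claim. With fewer than $K$ classes, some community is the most represented in no class, which proves the second. □

We record some consequences for repeated use. Consider a deterministic family of at most $e^x$ tensors $A$ with entries in $[-\rho,\rho]$, where $x\to\infty$. By Bernstein's inequality and a union bound, with high probability all of them satisfy
$$2|\langle A,W\rangle|\le\|A\|^2/4+C\rho x. \tag{S.1}$$
Expanding the square gives
$$G(h):=f(h;Y)-\|P\|^2-2\langle P,W\rangle=-R(h)+2\langle P_h-P,W\rangle+f(h;W). \tag{S.2}$$
For fixed $L\ge K$ we have $G(\hat g)\ge G(g)\ge0$, so with high probability
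$$R(\hat g)\le2f(\hat g;W)+Cd. \tag{S.3}$$

If $D$ is bounded away from zero, then $nd$ is at least of order $n^{1/2}$, and the term $(\log n)^3$ in Lemma 2 can be dropped. If in addition $L=K$, there is a constant $c_1>0$ such that, with high probability,
$$R(\hat g)\le c_1D\quad\Longrightarrow\quad\ell(\hat g)\le C/(md). \tag{S.4}$$
Indeed, Lemma 1 applied to all nodes gives $w\le\pi_0n/4$. Each community is then the most represented in exactly one class, all classes have at least $\pi_0n/2$ nodes, and $\ell(\hat g)\le w/n$. Lemma 2 and (S.3) now give $R(\hat g)\le Cd$, and Lemma 1 gives $w/n\le Cd/D$.

Finally, Assumption 2 implies $\sum_{i,k,l}B^0_{ikl}\ge\delta_0m$. A given set containing a quarter of each community therefore spans no edge in any layer with probability at most $\exp(-cn\,md)$. Since $md\to\infty$, a union bound shows that, with high probability,
$$\text{every set containing a quarter of each community spans an edge.} \tag{S.5}$$

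*Proof of Theorem 1.* If $L=K$, then (S.3) and Lemma 2 give $R(\hat g)\le C(\tau+d)$. This is at most $c_1D$ under the lower restriction in (1), so (S.4) applies.

For general $L$, fix a constant $\zeta$ such that, with high probability, $\phi(S,T;W)\le\zeta nd/\max(|S|,|T|)$ for all blocks. Write $h=\hat g$ and $s_0=4(K+1)\zeta Lnd$. Call a class *major* if it has more than $s_0$ nodes and *minor* otherwise. Let $k$ be the number of major classes and $U_0$ their union. If $c$ in (1) is small enough, the minor classes contain at most $Ls_0\le\pi_0n/2$ nodes in total.

We construct a competitor $h'$. If $k\ge K$, retain all minor classes. If $k<K$, discard at most $K-k$ minor classes so that at most $L-K$ are retained. Let $U\supseteq U_0$ be the set of nodes outside the retained classes, and put $j=(k-K)_+$.

By (S.5) and $L=O(n^{1/4})$, we can choose greedily $j$ disjoint linked pairs in $U$. Make each pair a class, and divide the rest of $U$ according to $g$. Together with the retained classes, this defines a labelling $h'$ with at most $L$ classes.

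Let $Q$ be the projection of $P$ for the partition consisting of the retained classes and the singletons of $U$. This partition refines both $h$ and $h'$, so
$$f(h';P)-f(h;P)=\|Q-P_h\|^2-\|Q-P_{h'}\|^2 .$$
An entry of $Q$ depends on a node of $U$ only through its community. Setting to zero the entries that involve one of the $2j$ paired nodes therefore makes $Q$ constant on the blocks of $h'$. Since $P_{h'}$ is the closest such tensor to $Q$,
$$\|Q-P_{h'}\|^2\le2jnm\rho^2\le2c_0jd^2 .$$
Applying (S.1) to all $L^{2n}$ pairs of labellings gives
$$2|\langle P_{h'}-P_h,W\rangle|\le\tfrac12\|Q-P_h\|^2+\tfrac12\|Q-P_{h'}\|^2+Cd\log L .$$

It remains to compare $f(h';W)$ with $f(h;W)$. Blocks between retained classes contribute equally to both. Each new pair contributes at least $(1-\rho)^2$ to $f(h';W)$. By Lemma 2, the blocks of $h$ involving a discarded class contribute at most $C(K-k)_+L\tau$. Those involving a major class contribute a total
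$$\Phi\le kL\zeta nd/s_0=k/\{4(K+1)\}.$$
For small $c$ we have $(1-\rho)^2-3c_0d^2\ge3/4$. Since $f(h';Y)\le f(h;Y)$, these bounds combine to give
$$\tfrac12\|Q-P_h\|^2+\tfrac34j\le\Phi+Cd\log L+C(K-k)_+L\tau. \tag{S.6}$$
We may also arrange that $Cd\log L\le1/4$.

If $k>K$, then $j\ge k/(K+1)$, and (S.6) gives $3j/4\le j/4+1/4$, which is impossible. Hence $k\le K$.

Because $Q=P$ inside $U_0$, Lemma 1 and (S.6) give $w(h,U_0)/n\le CL\tau/D$. This is less than $\pi_0/4$ if the constant on the left of (1) is large enough. Each community has at least $\pi_0n/2$ nodes in $U_0$, so it is the most represented community in some major class. Thus $k=K$, and each major class has at least $\pi_0n/4$ nodes.

This improves the bound on $\Phi$ to $CLd$, and the last term of (S.6) now vanishes. Consequently $w(h,U_0)/n\le CLd/D\le Cd$, and
$$\ell(h)\le\{w(h,U_0)+Ls_0\}/n\le CL^2d .$$
For small $c$ we have $s_0\le nd^{1/2}<\pi_0n/4$, which proves the claim about the number of classes. □

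*Proof of Theorem 3.* Let $\gamma(h)$ be the part of $f(h;Y)$ coming from blocks between small classes. These blocks contribute $O(\eta^2D)$ to $f(h;P)$. By Lemma 2, the other blocks contribute to $f(h;W)$ at most
$$C\{d+n^{-1}(\log n)^3\}/\eta\le CD(md)^{-1/2}+o(1)=o(1+D).$$
The Cauchy–Schwarz inequality and $\|P\|^2\le D$ then give, uniformly in $h$,
$$f(h;Y)=\|P\|^2-R(h)+\gamma(h)+o(1+D). \tag{S.7}$$

Relabelling $t$ nodes changes $R$ by at most $tD/n$. To see this, keep the old fitted values, which lie in $[0,\rho]$, and use zero on any new block. At most $tnm$ squared residuals change, and each is at most $\rho^2$.

Merging the small classes of $\hat g$ into a large one therefore shows that $R(\hat g)\ge R_{\hat k}-L\eta D$. Also $\gamma(\hat g)\le\Gamma_{L-\hat k}$. Conversely, for any $k$, take a labelling attaining $R_k$ and cut out small sets attaining $\Gamma_{L-k}$. The result has $R\le R_k+L\eta D$ and $\gamma\ge\Gamma_{L-k}$. Comparing it with $\hat g$ in (S.7) gives
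$$R(\hat g)-\Gamma_{L-\hat k}\le R_k-\Gamma_{L-k}+o(1+D).$$
Taking $k=\hat k$ proves the first assertion, and minimizing over $k$ proves the second. □

*Proof of Theorem 4.* (a) By passing to subsequences, it suffices to treat three cases.

If $D\to0$, then $R_1\to0$, while $M\ge1$ and $\Gamma_1\ge1$ with high probability. Theorem 3 gives $\hat k=1$.

If $D\asymp1$, Theorem 3 compares $R_2-\Gamma_0=0$ with $R_1-\Gamma_1=R_1-M+o_P(1)$. When $R_1\le M-\varepsilon$ it gives $\hat k=1$. When $R_1\ge M+\varepsilon$ it gives $\hat k=2$ and $R(\hat g)=o(1)$, so (S.4) applies.

If $D\to\infty$, we first show that $M=o_P(D)$. For $D\le n^{1/2}$ we have $m\rho=O(n^{-1/4})$, so $\mathrm{pr}(M\ge9)\le n^2(m\rho)^9\to0$. For larger $D$, use (S.10) below. Hence $R_1\ge cD>M+\varepsilon$ with high probability. One class of $\hat g$ has at least $n/2$ nodes, and by Lemma 2 the blocks involving it contribute $O(d)$ to $f(\hat g;W)$. By (S.9) below, the remaining diagonal block contributes $O(1+M+d)$. Thus (S.3) gives $R(\hat g)=o_P(D)$, and (S.4) applies.

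(b) Success follows from Theorem 1. If $D\le\tau/4$, then $R_{K-2}-\Gamma_2\le\tau/8-\tau/4$, whereas $R_K-\Gamma_0=0$. Theorem 3 gives $\hat k<K$.

(c) Lemma 1 gives $\Theta\asymp D$. By part (b) and a subsequence argument we may assume that $D\asymp\tau$. Then
$$R_{K-r}-\Gamma_r=R_{K-r}-\lfloor r/2\rfloor\tau+o_P(\tau).$$
If $\limsup\Theta/\tau<1$, this is below a negative multiple of $\tau$ for some even $r$, so $\hat k<K$.

If $\liminf\Theta/\tau>1$, it exceeds a positive multiple of $\tau$ for every $1\le r<K$. For $r=1$ this follows from Lemma 1, and for $r\ge2$ from $R_{K-r}\ge R_{K-2\lfloor r/2\rfloor}$. Hence $\hat k=K$ and $R(\hat g)=o(D)$, and (S.4) applies. □

*Proof of Theorem 2.* (a) We have $R_1\le1/2$, and $\Gamma_{L-1}\ge\Gamma_{L-k}+1$ for $k\ge2$ by Lemma 3(a). Theorem 3 forces $\hat k=1$.

(b) We first construct a labelling with $G(h)\ge cd$. Choose $i,k,l$ with $B^0_{ikl}=1$ and a set $A\subset\mathcal C_k$ of size $\lfloor\pi_0n/2\rfloor$. Put
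$$A'=\mathcal C_l\setminus A,\qquad S=\{u\in A:W_i(\{u\},A')>0\}.$$
The variables $W_i(\{u\},A')$ are independent centred binomials with variance of order $d\to\infty$. Their positive parts have mean at least $cd^{1/2}$ and variance at most $d$. Thus $W_i(S,A')\ge cnd^{1/2}$ with high probability.

Obtain $h$ from $g$ by giving $S$ the spare label. If $k\ne l$, then $(S,A')$ is a block of $h$. If $k=l$, then
$$2W_i(S,S)+W_i(S,\mathcal C_k\setminus S)=W_i(S,A')+\sum_{u\in S,\,v\in A}W_{iuv}.$$
The last sum is $O_P\{(nd)^{1/2}\}$, because $S$ is independent of the edges inside $A$. In both cases some block of $h$ has $\phi(\cdot,\cdot;W)\ge cd$. Since $P_h=P$, equation (S.2) gives $G(h)\ge cd$.

Now suppose that $\ell(\hat g)\le\varepsilon$ for a constant $\varepsilon<\pi_0/2$. Let $S_1,\ldots,S_K$ be the classes matched to the communities, and let $T$ be the remaining class, of size $t\le\varepsilon n$. We bound the three types of block in $f(\hat g;W)$, omitting those involving $T$ if it is empty. We use $m\rho\le dn^{-a}$ and $M=o_P(d)$. The latter holds because $\mathrm{pr}(M\ge\alpha d)\le n^2(en^{-a}/\alpha)^{\alpha d}\to0$ for each $\alpha>0$.

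First, bilinearity gives
$$\|W(S_k,S_l)-W(\mathcal C_k,\mathcal C_l)\|\le2Z(\varepsilon n)^{1/2}.$$
Since $E\|W(\mathcal C_k,\mathcal C_l)\|^2\le mn^2\rho$, Theorem 5 gives $\phi(S_k,S_l;W)\le C\varepsilon d+o_P(d)$.

Second, (S.9) gives $\phi(T,T;W)\le C\varepsilon^{1/2}d+o_P(d)$.

Third, consider $(T,S_l)$. By (S.3) and Lemmas 1 and 2, the set $S_l$ is obtained from $\mathcal C_l\setminus T$ by adding and removing at most $Cn(\tau+d)/D$ nodes, all outside $T$. Lemma 2 and $m\ge(\log n)^2$ therefore give
$$\|W(T,S_l)-W(T,\mathcal C_l\setminus T)\|^2\le Ctn(\tau+d)^2/D\le Ctn .$$
Apply Lemma 4 below to $(T,\mathcal C_l\setminus T)$ with $\mu=td$, $b=\varepsilon^{1/2}nd$ and $x=2t\log(en/t)$, and take a union bound over all $T$ of size at most $\varepsilon n$. Here $b/\mu\ge(n/t)^{1/2}$. No term is truncated, because $Zt^{1/2}\le b$ with high probability. We obtain
$$\|W(T,\mathcal C_l\setminus T)\|^2\le Ctn(M+m\rho+\varepsilon^{1/2}d).$$

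Together, these bounds give $f(\hat g;W)\le C\varepsilon^{1/2}d+o_P(d)$. There are at most $\exp(C\varepsilon^{1/2}n)$ labellings with error at most $\varepsilon$. Hence (S.1) and (S.2) give $G(\hat g)\le C\varepsilon^{1/2}d+o_P(d)$. For small $\varepsilon$ this contradicts $G(\hat g)\ge G(h)\ge cd$. □

## The gain from small classes

*Proof of Lemma 3(a).* By (S.5), the complement of $r$ small sets contains a linked pair. Add this pair as a further set. □

*Proof of Lemma 3(b).* Here $m\to\infty$, $m\asymp d^{-2}$ and $m\rho\asymp m^{1/2}/n=O(n^{-1/2})$. For some $k,l$, a fixed fraction of the layers have $B^0_{ikl}\ge c$. For fixed $q$, the number of pairs linked in at least $q$ layers is therefore a sum of independent indicators with mean of order
$$n^2(m\rho)^q\asymp m^{q/2}n^{2-q}.$$
This gives $M\ge2$ with high probability, and the stated values of $M$.

Sets of size two attain $\phi(S,S;Y)=M$ and never exceed it. It remains to bound $\phi(S,S;Y)$ by $2+o_P(1)$ uniformly over small sets of size $s\ge3$.

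First let $s$ be fixed. Since $n^s(m\rho)^{2s+1}\to0$, with high probability no set of size $s$ spans more than $2s$ edges over all layers. Only finitely many patterns need then be considered. Suppose that $j$ layers have at least two edges inside the set, with $x$ edges in total, and that $y$ further layers have one edge. The expected number of such sets is
$$O\{n^sm^j\rho^x(m\rho)^y\}=O(n^{s-x-y/2}d^{x-2j}).$$
So with high probability every pattern present has $x+y/2\le s$, and has $x=2j$ if $x=s$. If $x=s$, then $\|Y(S,S)\|^2=2s$. If $x\le s-1$, convexity gives
$$\|Y(S,S)\|^2\le x^2+2(s-x)\le\max\{2s,(s-1)^2+2\}.$$
Both bounds are at most $s(s-1)$, so $\phi(S,S;Y)\le2$.

Next fix $\alpha\in(0,1)$ and consider all $s\ge s_1$, where $s_1\ge6/\alpha$ is a large constant. With high probability all these sets span at most $\alpha s^2$ edges, since
$$\sum_{s\ge s_1}n^s(em\rho/\alpha)^{\alpha s^2}\to0.$$
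Inequality (S.8) below, with $\varepsilon=1$ and $\lambda=\alpha$, then gives
$$\sum_i\{|W_i(S,S)|\wedge\alpha s\}^2\le C\alpha s^2 .$$
In particular, at most $J=\lceil C/\alpha\rceil$ layers have $|W_i(S,S)|>\alpha s$.

The probability that some $J$ layers together have at least $s$ edges inside some set of size $s$ is at most
$$m^J(en/s)^s(eJs\rho)^s=m^J(e^2Jd)^s.$$
These bounds sum to $o(1)$ if $s_1>2J$. The exceptional layers thus contribute at most $s^2$ to $\|Y(S,S)\|^2$, and the others at most $C\alpha s^2+2ms^4\rho^2$. For small sets it follows that
$$\phi(S,S;Y)\le(2+C\alpha+4\eta^2D)s/(s-1).$$
Letting $n\to\infty$ and then $\alpha\to0$ completes the proof. □

*Proof of Lemma 3(c), lower bound.* Fix $\alpha\in(0,1)$. We have $d=o(\tau)$, so $y=(\log n)/d\to\infty$. Take $i,A,A'$ as in the proof of Theorem 2(b), and put $q=\lfloor(1-\alpha)\tau\rfloor$. If $q\ge1$, the nodes of $A$ independently have at least $q$ neighbours in $A'$ in layer $i$, each with probability at least
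$$\{\pi_0d/(2q)\}^qe^{-2d}\ge(e+y)^{-q}e^{-2d}\ge n^{-1+\alpha-o(1)}.$$

With high probability there are at least $\lfloor r/2\rfloor$ such nodes; take the first $\lfloor r/2\rfloor$. Given the degrees, their neighbourhoods are independent uniform subsets of $A'$, of size $O(\log n)$ by (S.10). They are therefore disjoint with high probability. Using each node and each neighbourhood as a set gives $\Gamma_r\ge\lfloor r/2\rfloor q$. Taking $\alpha=1/2$ and using part (a), we get $\Gamma_2\ge\max(1,\lfloor\tau/2\rfloor)\ge\tau/4$.

*Upper bound.* Let $m=n^{o(1)}$. Then $\tau\to\infty$ and $m\rho=n^{-1+o(1)}$. We separate a union of stars from a graph of small degree, following an idea of Krivelevich & Sudakov (2003).

Since $\log(\tau/d)\sim\log(e+y)$, for fixed $J$ and $\beta>0$ a given node has total degree at least $\beta\tau$ in $J$ given layers with probability at most
$$\{eJd/(\beta\tau)\}^{\beta\tau}=n^{-\beta+o(1)}.$$
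Call a layer *heavy* for $u$ if $u$ has degree at least $\alpha\tau$ in it, and call $u$ a *hub* if it has a heavy layer. Regard the union of the layers as a multigraph. The following two properties hold with high probability.

(i) Each node has at most $\tau'=(1+\alpha)\tau$ edges in its heavy layers. Otherwise at most $J=\lceil1/\alpha\rceil+2$ layers already supply $\tau'$ edges. This has probability at most $nm^Jn^{-1-\alpha+o(1)}\to0$.

(ii) For any fixed $q$, no connected subgraph on at most $q$ nodes has more edges than nodes, or more than $2/\alpha$ hubs. Indeed, the expected number of trees of bounded size is $n^{1+o(1)}$. Two further edges cost a factor $n^{-2+o(1)}$. Each hub must have at least $\alpha\tau-q$ neighbours outside the tree in some layer. These events are independent of each other and of the tree, and each has probability at most $n^{-\alpha+o(1)}$. In particular, (ii) gives $M\le2$.

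Call an edge $uv$ in a heavy layer for $u$ a *star edge* if $v$ is not a hub and no other edge joins $v$ to a hub. The star edges form node-disjoint stars, each with at most $\tau'$ edges.

Any other edge at $u$ in a heavy layer begins a trail of length at most two from $u$ to a hub, possibly $u$ itself. Starting from $u$, add such trails one at a time, each beginning with an unused edge. Each trail brings in a new hub or increases the number of edges minus the number of nodes. By (ii), at most $2/\alpha$ trails can be added. Each uses at most two edges at $u$, so there are at most $4/\alpha$ such edges.

For large $n$, the tensor $Y'$ of non-star edges thus has degree at most $\alpha\tau$ in every layer. For small sets with $t=|T|\le s=|S|$,
$$Y'_i(S,T)\le Y_i(S,T)\wedge\alpha\tau t\le st\rho+\{|W_i(S,T)|\wedge\alpha\tau t\}.$$
By (S.8), $\phi(S,T;Y')\le C(\eta^2D+M+m\rho+\alpha\tau)\le C\alpha\tau$.

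For the star edges, order the sets $S_1,\ldots,S_r$ so that their sizes satisfy $n_1\le\cdots\le n_r$. For $a<b$, let $e_{ab}$ count the star edges with centre in $S_a$ and leaf in $S_b$. All other star edges in a block $(S_a,S_b)$, $a\le b$, have their leaf in $S_a$. There are at most $n_a$ of them, so on their own they give $\phi\le4$.

Put $p_{ab}=e_{ab}/(\tau'n_a)$ and $p_{ba}=e_{ab}/n_b$ for $a<b$. Then $\sum_{b>a}p_{ab}$ is at most the fraction of centres in $S_a$, and $\sum_{b<a}p_{ab}$ is at most the fraction of leaves. Hence $\sum_{b\ne a}p_{ab}\le1$.

Let each index $a$ independently choose at most one other index, choosing $b$ with probability $p_{ab}$. Mutual choices form a matching, so
$$\sum_{a<b}\frac{e_{ab}^2}{n_an_b}=\tau'\sum_{a<b}p_{ab}p_{ba}\le\tau'\lfloor r/2\rfloor .$$
The left side bounds the sum of $\phi$ for the edges counted by the $e_{ab}$, however they are distributed among the layers. The square root of a sum of terms $\phi$ is a seminorm of the tensor, so
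$$\Gamma_r^{1/2}\le(\tau'\lfloor r/2\rfloor)^{1/2}+2r+Cr(\alpha\tau)^{1/2}.$$
Letting $n\to\infty$ and then $\alpha\to0$ matches the lower bound. □

## Concentration bounds

*Proof of Theorem 5.* Split $W$ into its parts with $u<v$ and with $u>v$, and let $A$ be either part. Its entries are independent. Writing $A_v=A_{\cdot\cdot v}\in\mathbb R^{m\times n}$, the corresponding supremum is $\sup_{z,y}\sum_v|z^{\mathrm T}A_vy|$, and $E|z^{\mathrm T}A_vy|\le\rho^{1/2}$. Symmetrization and the contraction principle for the absolute value (Ledoux & Talagrand, 1991, Theorem 4.12) give
$$E\sup_{z,y}\sum_v|z^{\mathrm T}A_vy|\le n\rho^{1/2}+CE\|V\|_{\mathrm{op}},\qquad V=\sum_v\epsilon_vA_v,$$
where the $\epsilon_v$ are independent random signs.

Given the signs, the entries of $V$ are independent and centred, with variance at most $d$. Subtracting a conditionally independent copy makes them symmetric and does not decrease the expected norm. Replace by zero the entries exceeding $b=C\{(d\log n)^{1/2}+\log n\}$ in absolute value. By Bernstein's inequality this changes the matrix with probability at most $n^{-10}$. The norm is always $O(n^2)$, so its expectation changes by $o(1)$.

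We now use Corollary 3.12 of Bandeira & van Handel (2016). It states that a symmetric $N\times N$ matrix $X$ with independent, symmetrically distributed entries on and above the diagonal, bounded by $b$ and with row variance sums at most $\sigma^2$, satisfies
$$\mathrm{pr}(\|X\|_{\mathrm{op}}\ge3\sigma+t)\le N\exp\{-t^2/(Cb^2)\}.$$
Apply this to the symmetric dilation, with $N=m+n$ and $\sigma^2=2Nd$. It follows that $EZ\le C\kappa$, where $\kappa^2=nd+(\log n)^3$.

A countable supremum $Z'$ of sums of independent centred terms bounded by one, each sum having variance at most $v$, satisfies $\mathrm{var}(Z')\le v+2EZ'$ (Klein & Rio, 2005). In $Z$, the coefficient of $W_{iuv}$ for $u<v$ is $z_i(y_ux_v+y_vx_u)$. These coefficients are bounded by two and their squares sum to at most $2n$. Thus $\mathrm{var}(Z)\le2d+4EZ=o(\kappa^2)$, and Chebyshev's inequality completes the proof. □

**Lemma 4.** *Let $X_1,\ldots,X_m$ be independent, each a sum of independent Bernoulli variables with mean $\nu_i\le\mu$. For $b,x>0$, with probability at least $1-e^{-x}$,*
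$$\sum_i(|X_i-\nu_i|\wedge b)^2\le2\sum_iX_i+Cm\mu+\frac{8bx}{\log(1+b/\mu)}.$$

*Proof.* The terms with $|X_i-\nu_i|<2$ sum to at most $2\sum_iX_i+2m\mu$. For the others, put
$$\xi_i=(|X_i-\nu_i|\wedge b)^2\,1(|X_i-\nu_i|\ge2),\qquad\theta=\log(1+b/\mu)/(8b).$$
By Bennett's inequality and concavity of the logarithm, for $0<y\le b$,
$$\mathrm{pr}(|X_i-\nu_i|\ge y)\le2\exp\{-(y/2)\log(1+y/\mu)\}\le2e^{-4\theta y^2}.$$
Hence $Ee^{2\theta\xi_i}\le3$.

We also have $E\xi_i^2\le C\mu^2$. For $\mu\ge1$, the fourth central moment of $X_i$ is at most $\mu+3\mu^2$. For $\mu<1$, the event $\xi_i>0$ forces $X_i\ge2$, so $E\xi_i^2\le\sum_{q\ge2}q^4\mu^q/q!$. By the Cauchy–Schwarz inequality,
$$Ee^{\theta\xi_i}\le1+\theta E(\xi_ie^{\theta\xi_i})\le e^{C\theta\mu}.$$
Markov's inequality gives $\sum_i\xi_i\le Cm\mu+x/\theta$ with the required probability. □

**Lemma 5.** *Fix $\varepsilon\in(0,1]$ and a deterministic sequence $\lambda\ge\varepsilon^{1/2}d$. With high probability, all blocks with $t=|T|\le s=|S|\le\varepsilon n$ satisfy*
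$$\sum_i\{|W_i(S,T)|\wedge\lambda t\}^2\le2\sum_iY_i(S,T)+Cst(m\rho+\lambda)\le Cst(M+m\rho+\lambda), \tag{S.8}$$
$$\phi(S,S;W)\le C(1+M+m\rho+\varepsilon^{1/2}d). \tag{S.9}$$
*The constant $C$ is absolute.*

*Proof.* Apply Lemma 4 with $\mu=st\rho$, $b=\lambda t$ and $x=3s\log(en/s)$. Since $b/\mu\ge(n/s)^{1/2}$, the last term in that lemma is at most $C\lambda st$. There are at most $(en/s)^{2s}$ blocks whose larger side has size $s$, and $\sum_{s=1}^n(en/s)^{-s}\to0$. This proves (S.8).

For (S.9), take $\lambda=10(1+\varepsilon^{1/2}d)$. Then $s\rho/\lambda\le(s/n)^{1/2}/10$, so
$$\mathrm{pr}\{Y_i(S,S)\ge\lambda s\}\le(es\rho/\lambda)^{\lambda s}\le(en/s)^{-5s}.$$
The mean of $Y_i(S,S)$ is also at most $\lambda s$. A union bound over $i$ and $S$ shows that, with high probability, no term of (S.8) is truncated when $S=T$. □

*Proof of Lemma 2.* Let $t=|T|\le s=|S|$. Taking $y=t^{-1/2}1_T$ and $x=1_S$ in the definition of $Z$ gives $\|W(S,T)\|\le Zt^{1/2}$. Hence $\phi(S,T;W)\le4Z^2/s$, and Theorem 5 gives the second bound.

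For the first bound, let $\Delta$ be the largest degree in any layer. Write $q=(\log n)/d$, so that
$$(\tau+d)/d=1+q/\log(e+q)\ge c(e+q)^{1/2}.$$
For large $C$, a Bernoulli sum with mean at most $\max(1,c_0)d$ therefore exceeds $C(\tau+d)$ with probability at most $(e+q)^{-C\tau/2}=n^{-C/2}$. A union bound over $O(n^2)$ sums gives, with high probability,
$$\max(\Delta,M)\le C(\tau+d). \tag{S.10}$$
Since $|W_i(S,T)|\le t\max(\Delta,d)$, no term of (S.8) is truncated when $\varepsilon=1$ and $\lambda=C(\tau+d)$. This proves the first bound. □
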